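# Trading Local for Central Differential Privacy: Tight Bounds for Acquiring Data to Test Uniformity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fallah, Makhdoumi, Malekian, and Ozdaglar study a platform that pays users for a local and a central Rényi privacy loss and releases an average of Gaussian reports. We determine how far this design can be improved when the platform must decide whether a distribution on $k$ categories is uniform. Users speak once, in sequence, and may share an unpublished random seed with the platform. Fix the Rényi order $2\le\alpha<\infty$ and the testing distance. For $n$ users with common privacy levels $\varepsilon^{(l)},\varepsilon^{(c)}\le1$, we prove that a test exists if and only if, up to constants,

$$n\varepsilon^{(l)}\gtrsim k,\qquad n^2\varepsilon^{(c)}\gtrsim1,\qquad n^3\,\varepsilon^{(l)}\varepsilon^{(c)}\log^3\Big(e+\frac{\varepsilon^{(l)}}{n\varepsilon^{(c)}}\Big)\gtrsim k^2 .$$

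The last condition bounds the product of the two losses, so they cannot be minimized together. The general form of the result is tight up to universal constants for every $\alpha\in[2,\infty]$ and every $\ell_1$ distance up to $1/2$. We then find the order of the optimal payment in a large market where privacy sensitivities have distribution function $c^\kappa$. The linear Gaussian design is order-optimal for $\kappa>1$. It overpays by a factor $\Theta(\log^{3/2}k)$ for $\kappa=1$, and by a power of $k$ for $\kappa<1$.

## 1 Introduction

A person who contributes data to a study is exposed twice: the platform sees her message, and the public sees the conclusion. Fallah et al. [2022] put a price on each exposure, measuring the first by local and the second by central Rényi differential privacy. Their platform estimates a mean by averaging reports that carry Gaussian noise. One source of noise then serves both purposes, and with equal weights and levels $\varepsilon^{(c)}=\varepsilon^{(l)}/n$. They show that within this class all noise should be added locally, and they propose their framework for other estimates, including vector ones. Their minimax lower bound involves only the local levels. This leads to the following question:

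*How much better than a noisy average can a platform do when it must deliver both guarantees, and can it buy central privacy by giving up local privacy?*

We answer this question for uniformity testing, the basic goodness-of-fit problem. For example, a hospital may want to announce only whether its patients are spread evenly over $k$ categories. Each guarantee alone is well understood for this problem, so any further cost comes from their interaction.

Our first result is a lower bound in which the two losses multiply. It holds for heterogeneous levels of at most one, Rényi order at least two, and all sequentially interactive protocols. Consider the probability of rejection as a function of the data distribution. Central privacy bounds its slope, and local privacy bounds its growth at complex arguments. The polynomial inequalities of Markov and Bernstein turn these two bounds into a bound on its curvature, and a uniformity test needs large curvature.

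Our second result is a one-round test that attains the bound when users have equal levels, including its logarithmic factors. For instance, take $\alpha=2$, a fixed distance, $\varepsilon^{(l)}=1$, and $\varepsilon^{(c)}=k^{-2}$. Either guarantee alone needs $\Theta(k)$ users, and the linear Gaussian design needs $\Theta(k^{3/2})$. The optimum under both guarantees is $\Theta(k^{4/3}/\log k)$.

Our third result determines the order of the optimal payment in large markets with power-law sensitivities. It has a phase transition at the uniform distribution, which is the example that Fallah et al. use. When trusting users are rarer than this, the linear Gaussian design can be improved by at most a constant factor. When they are more common, the platform gains polynomially by asking them for more precise messages and releasing a more private decision.

**Related literature:** The closest work is Fallah et al. [2022], from which we take the two privacy losses and the users' utilities. Their optimality statements concern a scalar mean or the Gaussian class, and our results do not contradict them. Minimizing payments subject to accuracy, and the type of auction we use, follow Ghosh and Roth [2011].

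Under pure $\epsilon$-differential privacy and at a fixed distance, uniformity testing needs $\Theta(\sqrt{k/\epsilon}+1/\epsilon)$ samples in the central model [Acharya et al., 2018]. It needs $\Theta(k/\epsilon^2)$ in the local model with shared randomness [Acharya et al., 2019], even with sequential interaction [Amin et al., 2020]. At a fixed distance, these results give the first two conditions in the abstract but not the third. Shuffling also provides two levels of privacy [Erlingsson et al., 2019] and has been applied to this problem [Canonne and Lyu, 2022]. There the central guarantee covers the whole set of messages, whereas ours covers the decision.

Several of our tools are borrowed. The hard distributions are those of Paninski [2008]. Polynomial approximation is a standard method in functional estimation [Lepski et al., 1999, Wu and Yang, 2016]. Issartel [2026] brings it to noninteractive local privacy, matching moments on the same scale that appears in our Lemma 3, without a central constraint. Random hashing for testing is the domain compression of Acharya et al. [2020], and the inversion of Laplace noise is classical deconvolution [Stefanski and Carroll, 1990]. The square-root substitution in Lemma 5 is familiar from Dolph–Chebyshev and Kaiser windows.

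## 2 Problem Formulation

Users $\mathcal N=\{1,\dots,n\}$ hold independent samples from a distribution $P$ on $[k]$, where $k\ge2$. Let $U$ be the uniform distribution and let $\beta\in(0,1/2]$. The platform releases a bit $\hat\theta$. It is *correct* if $\Pr(\hat\theta=1)\le1/3$ when $P=U$, and $\Pr(\hat\theta=1)\ge2/3$ whenever $\|P-U\|_1\ge\beta$.

Throughout, $\alpha\in[2,\infty]$ and all privacy levels lie in $[0,1]$. This is the range in Theorem 1 of Fallah et al. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless we say otherwise. We have not tried to optimize constants.

### 2.1 Protocols and their two privacy losses

Let $D_\alpha(Q\|Q')=\frac1{\alpha-1}\log\int(q/q')^\alpha q'$ be the Rényi divergence, defined by a limit when $\alpha=\infty$.

**Definition 1.** *In a protocol, the platform and the users share a random seed that is independent of the data. Users speak once each, in a fixed order. User $i$ passes her datum through a channel that may depend on the seed and on earlier messages. The bit $\hat\theta$ is a randomized function of the seed and the messages. The protocol has levels $(\varepsilon_i^{(l)},\varepsilon_i^{(c)})_{i\in\mathcal N}$ if, for every $i$:*

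1. *for every seed and history, the laws of user $i$'s message under any two inputs have $D_\alpha\le\varepsilon_i^{(l)}$;*
2. *the laws of $\hat\theta$ under any two datasets that differ only at user $i$ have $D_\alpha\le\varepsilon_i^{(c)}$.*

As in Fallah et al., the central guarantee concerns the released output alone, so the seed is not published. Our lower bounds also hold if it is.

The following lemma lets us treat all orders at once. Put $\rho(\varepsilon)=\max\{\varepsilon,\sqrt{\varepsilon/\alpha}\}$, and note that $\rho(\varepsilon)^2\le\varepsilon$.

**Lemma 1.** *Let $\varepsilon\in[0,1]$. If $|\log(dQ/dQ')|\le\rho(\varepsilon)$, then $D_\alpha(Q\|Q')$ and $D_\alpha(Q'\|Q)$ are at most $\varepsilon$. Conversely, if both are at most $\varepsilon$, then $\chi^2(Q\|Q')\le8\rho(\varepsilon)^2$.*

Write $a_i=\rho(\varepsilon_i^{(l)})$ and $b_i=\rho(\varepsilon_i^{(c)})$. The total local and central budgets of a set $S$ of users are

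$$A(S)=\Big(\sum_{i\in S}a_i^2\Big)^{1/2},\qquad B(S)=\sum_{i\in S}b_i .$$

For $A,B>0$, let $\ell=\log(e+A/B)$ and define

$$W(A,B)=\min\big\{A\ell^{3/2},\ A\ell^{1/2}+(kA)^{1/2}\ell^{3/4}\big\},$$

$$\mathcal I(A,B)=\min\Big\{\frac{\beta^2A^2}{k},\ \beta B,\ \frac{\beta^2B\,W(A,B)}{k}\Big\}.$$

**Theorem 1.** *There are universal constants $c_0,C_0>0$ such that the following hold with $A=A(\mathcal N)$ and $B=B(\mathcal N)$.*

*(i) Every correct protocol satisfies $\mathcal I(A,B)\ge c_0$.*

*(ii) If all users have the same pair of levels and $\mathcal I(A,B)\ge C_0$, then there is a correct one-round protocol with these levels.*

**Corollary 1.** *Suppose $a_i=a>0$ and $b_i=b>0$ for all $i$. The least number of users in a correct protocol is of order*

$$\frac{k}{\beta^2a^2}+\frac1{\beta b}+\Big(\frac{k}{\beta^2ab}\Big)^{2/3}\Big/\log^s\Big(e+\frac{\beta^2a^4}{kb^2}\Big).$$

*For fixed $\beta$, this holds with $s=1$ and constants depending on $\beta$. For $\beta\le k^{-1/2}$, it holds with $s=1/3$ and universal constants.*

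### 2.2 Data acquisition mechanisms

User $i$ has a private sensitivity $c_i\in[0,1]$, independent of the data. If she is paid $t_i$, her utility is

$$t_i-c_i\varepsilon_i^{(l)}-(1-c_i)\varepsilon_i^{(c)}.$$

A mechanism maps each vector of reported sensitivities to payments, levels $\varepsilon_i^{(c)}\le\varepsilon_i^{(l)}\le1$, and a correct protocol with those levels. Let $\mathrm{OPT}$ be the infimum of the expected total payment over Bayesian incentive compatible and interim individually rational mechanisms. Accuracy is thus a constraint here, while Fallah et al. include it in the objective.

Our benchmark is their design, extended to arbitrary vector features.

**Definition 2.** *Let $\alpha<\infty$. In a linear Gaussian protocol, the seed selects a map $\psi:[k]\to\mathbb R^d$ whose range has Euclidean diameter at most one. Each participant sends $Y_i=\psi(x_i)+N(0,\frac{\alpha}{2\varepsilon_i^{(l)}}I)$. For fixed weights $w_i\ge0$ that sum to one and some $\varepsilon\in(0,\infty]$, the platform forms $\sum_iw_iY_i+N(0,\frac\alpha{2\varepsilon}I)$. It decides from this vector and the seed. The central levels are those of the noisy average:*

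$$\varepsilon_i^{(c)}=\frac{w_i^2}{\sum_jw_j^2/\varepsilon_j^{(l)}+1/\varepsilon}.\tag{1}$$

Let $\mathrm{OPT}_{\rm lin}$ be the infimum of the expected payment when only these protocols are allowed.

## 3 From the two privacy guarantees to a bound on curvature

For a given protocol, define the multilinear function

$$f(p_1,\dots,p_n)=\sum_{x_{1:n}}\Pr(\hat\theta=1\mid x_{1:n})\prod_ip_i(x_i),\qquad p_i\in\mathbb C^k .$$

At probability vectors, $f$ is the probability of rejection when user $i$ samples from $p_i$.

**Lemma 2.** *Let $P_1,\dots,P_n$ be probability vectors.*

*(i) Replacing $P_i$ by a probability vector $P_i'$ changes $f$ by at most $b_i\|P_i-P_i'\|_1$.*

*(ii) If each $v_i\in\mathbb C^k$ has coordinates that sum to zero, then*

$$|f(P_1+v_1,\dots,P_n+v_n)|\le\exp\Big(4\sum_ia_i^2\|v_i\|_1^2\Big).$$

Call $(P_1,\dots,P_n)$ *interior* if all its entries are at least $1/(4k)$. Given $x\ne y$, let $\partial_S$ be the derivative in which all users in $S$ move in the direction $e_x-e_y$. Let $\Gamma(S)$ be the supremum of $|\partial_S^2f|$ over interior points and pairs $x,y$. The next lemma is the main step, and it does not depend on the testing task.

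**Lemma 3.** *We have $\Gamma(S)\lesssim A(S)^2$. Moreover, if $A\ge\max\{1,A(S\cup S')\}$ and $B\ge\max\{1,B(S)\}$, then at every interior point*

$$|\partial_S\partial_{S'}f|\lesssim B\,W(A,B).$$

**Lemma 4.** *For every correct protocol and every $S\subseteq\mathcal N$,*

$$\frac13\le\beta B(\mathcal N\setminus S)+\frac{\beta^2}{k}\Gamma(S).$$

*Proof of Theorem 1(i):* Lemma 4 with $S=\emptyset$ gives $\beta B\ge1/3$. With $S=\mathcal N$ it gives $\Gamma(\mathcal N)\ge k/(3\beta^2)$, so $A^2\gtrsim k/\beta^2$ by Lemma 3. Hence $\lambda A,\lambda B\ge1$ for a universal $\lambda\ge1$. Apply the second part of Lemma 3 with these two numbers and $S=S'=\mathcal N$. Since $W(\lambda A,\lambda B)\le\lambda W(A,B)$, we obtain $BW(A,B)\gtrsim k/\beta^2$. ∎

## 4 Optimal tests and mechanisms

### 4.1 A test that attains the lower bound

The test sums a convex score over hashed frequencies. To match Lemma 3, the score must curve sharply at zero, have a small slope, and be smooth enough that the local noise can be deconvolved. It is allowed to be steep at sufficiently negative arguments. Frequencies are nonnegative, so a random hash rarely sends a given category there unless the score is already large enough to reject.

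Let $\phi$ be the even convex function equal to $y^2/4$ for $|y|\le1/4$ and to $|y|/8-1/64$ otherwise. It satisfies $\phi(y)\ge\frac1{16}\min\{y^2,|y|\}$.

**Lemma 5.** *For $\Lambda>0$ and $D\ge1$, there are a number $\omega\in[\Lambda,2\Lambda D]$ with $\omega\gtrsim\min\{\Lambda D,\Lambda+\sqrt{k\Lambda D}\}$ and a function $h:\mathbb R\to\mathbb R$ such that:*

*(a) $\phi(\omega u)\le h(u)\le2e^{4D}\omega^2u^2$ for all real $u$;*

*(b) $|h'(u)|\le19\omega$ for all $u\ge-1/k-1/(4\omega)$;*

*(c) $h'$ is entire of exponential type at most $4\Lambda$, and $|h'|\le54D^2e^{4D}\omega$ on $\mathbb R$.*

Let $\Phi(t)$ equal $1/4$ for $t\le1$, $3/4$ for $t\ge2$, and $\frac12-\frac14\cos(\pi(t-1))$ in between. Then $|\Phi'|\le1$ and $\Phi'$ is $3$-Lipschitz.

---

**Algorithm 1:** One run of the test

**Input:** $n$ users and $a,b\in(0,1]$, where $A=a\sqrt n$ and $B=bn$ satisfy $A/B\ge e^{800}$.

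1. Set $D=\frac1{800}\log(A/B)$, $K=e^{80D}$, and $\Lambda=A\sqrt D$. Take $\omega$ and $h$ from Lemma 5. Set $m=680\,\omega/B$ and $M=2\lceil mK\rceil$.
2. Let the seed be a uniformly random map $\eta:[k]\to[M]$.
3. User $i$ sends $Y_i\in\mathbb R^M$, equal to $e_{\eta(x_i)}$ plus independent Laplace noise of scale $2/a$ in each coordinate.
4. With $\tilde h=\big(1-\frac{4}{a^2n^2}\frac{d^2}{du^2}\big)^nh$, compute
$$\tilde T=\frac1m\sum_{j=1}^M\tilde h\Big(\frac1n\sum_iY_{ij}-\frac{|\eta^{-1}(j)|}k\Big).$$

**Output:** $1$ with probability $\Phi(\tilde T)$, and $0$ otherwise.

---

Theorem 1(ii) follows by running Algorithm 1 on a constant number of disjoint groups of users. The proof is in the Appendix.

### 4.2 The cost of the linear Gaussian design

A linear Gaussian protocol cannot make this trade. Its central budget must be large however much local privacy the users give up.

**Proposition 1.** *Every correct linear Gaussian protocol satisfies*

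$$\sum_i\sqrt{\varepsilon_i^{(c)}}\ge\frac{\sqrt{\alpha k/6}}{\beta}.$$

*Conversely, for a universal $C$, there is a correct one with $\varepsilon_i^{(l)}=C\alpha k/(\beta^2n)$ and $\varepsilon_i^{(c)}=\varepsilon_i^{(l)}/n$, provided that $\varepsilon_i^{(l)}\le1$.*

**Theorem 2.** *Fix $\alpha\in[2,\infty)$, $\beta\in(0,1/2]$, and $\kappa>0$. Let the sensitivities be independent with $\Pr(c_i\le c)=c^\kappa$. For all sufficiently large $k$ and all $n\ge n_0(k)$,*

$$\mathrm{OPT}_{\rm lin}\asymp k\,n^{-1/(1+\kappa)},\qquad
\mathrm{OPT}\asymp n^{-1/(1+\kappa)}\times\begin{cases}k,&\kappa>1,\\[2pt] \big(k^2/\log^3k\big)^{\kappa/(1+\kappa)},&\kappa\le1.\end{cases}$$

*The implied constants depend only on $\alpha,\beta,\kappa$. The lower bounds need only individual rationality. The upper bounds are attained by mechanisms that are truthful in dominant strategies and ex post individually rational.*

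The platform buys from the most trusting users and can always operate at an end of the tradeoff. For $\kappa>1$ it minimizes the local budget, with $A\asymp B\asymp\sqrt k$. For $\kappa\le1$ it minimizes the central budget, with $A\asymp k/\log^{3/2}k$ and $B\asymp1$.

## 5 Conclusion

For uniformity testing, local and central privacy compete with each other. We determined their tradeoff up to constants for equal levels, and used it to decide when the linear Gaussian design is order-optimal in a market with power-law sensitivities. Our results do not cover levels above one, orders below two, or users who speak repeatedly. We also leave open a matching test for arbitrary heterogeneous levels, and the sharp bound when the seed must be published.

# A Example and proofs

## A.1 An example

Let $\alpha=2$, fix $\beta$, and take $\varepsilon^{(l)}=1$ and $\varepsilon^{(c)}=k^{-2}$. Then $a=1$ and $b\asymp1/k$.

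| Requirement | Users needed | Source |
|---|---|---|
| Local guarantee only | $\Theta(k)$ | Corollary 1 with $b=1$; cf. Acharya et al. [2019] |
| Central guarantee only | $\Theta(k)$ | Acharya et al. [2018] and Lemma 1 |
| Both, linear Gaussian protocols | $\Theta(k^{3/2})$ | Proposition 1 |
| Both, all protocols | $\Theta(k^{4/3}/\log k)$ | Corollary 1 |

## A.2 Proofs

We use three published facts.

- **(F1)** If $|\log(dQ/dQ')|\le\rho$, then $D_\alpha(Q\|Q')\le\min\{\rho,\alpha\rho^2/2\}$ [Bun and Steinke, 2016].
- **(F2)** If a real polynomial $q$ of degree at most $d$ satisfies $|q|\le1$ on $[-r,L]$ with $r,L>0$, then $|q'(0)|\le\min\{2d^2/(L+r),\,d/\sqrt{rL}\}$. These are the inequalities of Markov and Bernstein [Borwein and Erdélyi, 1995, Section 5.1].
- **(F3)** If $g$ is entire of exponential type at most $\sigma$ and bounded on $\mathbb R$, then $\sup_{\mathbb R}|g^{(j)}|\le\sigma^j\sup_{\mathbb R}|g|$ [Boas, 1954, Chapter 11].

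### Proof of Lemma 1

The case $\varepsilon=0$ is trivial, and the first claim follows from (F1). For the converse, let $\gamma=\min\{\alpha,1+1/\varepsilon\}\ge2$ and $L=q/q'$. Rényi divergence increases with its order, so

$$\mathbb E_{Q'}L^\gamma\le e^{(\gamma-1)\varepsilon}\le1+2(\gamma-1)\varepsilon .$$

We also have $L^\gamma\ge1+\gamma(L-1)+\frac{\gamma(\gamma-1)}2(L-1)_+^2$. Therefore

$$\int_{q>q'}\frac{(q-q')^2}{q'}\le\frac{4\varepsilon}\gamma\le4\rho(\varepsilon)^2 .$$

On $\{q<q'\}$, replacing the denominator by $q$ increases the integrand. The same bound then applies with $Q$ and $Q'$ exchanged. ∎

### Proof of Lemma 2

(i) By Lemma 1 and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, changing $x_i$ changes $\Pr(\hat\theta=1\mid x_{1:n})$ by at most $\sqrt2\,b_i$. Now couple $P_i$ and $P_i'$ so that they differ with probability $\frac12\|P_i-P_i'\|_1$.

(ii) Run the protocol on independent samples from $P_1,\dots,P_n$. Given the seed and the earlier messages, let $q_x$ be the density of user $i$'s message $Y_i$ on input $x$, and let $q=\sum_xP_i(x)q_x$. Lemma 1 and convexity give $\chi^2(q_x\|q)\le8a_i^2$. Put

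$$\xi_i=\sum_xv_i(x)\Big(\frac{q_x(Y_i)}{q(Y_i)}-1\Big).$$

Conditionally on the past, $\xi_i$ has mean zero. By Minkowski's inequality, its conditional second moment is at most $8a_i^2\|v_i\|_1^2$.

Each datum enters exactly one factor in the density of the transcript, and $\sum_xv_i(x)=0$. Hence

$$f(P_1+v_1,\dots,P_n+v_n)=\mathbb E\Big[\hat\theta\prod_i(1+\xi_i)\Big].$$

Cauchy–Schwarz and successive conditioning bound the squared modulus of this expression by $\prod_i(1+8a_i^2\|v_i\|_1^2)$. ∎

### Proof of Lemma 3

Move the users in $S$ by $z(e_x-e_y)$. Lemma 2(ii) bounds $|f|$ by $\exp(16A(S)^2|z|^2)$. Cauchy's estimate on $|z|=1/A(S)$ gives the first claim. If $A(S)=0$, the function is constant.

For the second claim, let $H_x(z)$ be the value of $\partial_Sf$ after $P_i$ is replaced by $P_i+z(e_x-P_i)$ for every $i\in S'$. Define $H_y$ in the same way using $e_y$. These are real polynomials, and

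$$\partial_{S'}\partial_Sf=H_x'(0)-H_y'(0).$$

We bound $H'(0)$ for $H=H_x$. The argument for $H_y$ is identical.

*Real arguments.* For $t\in[-1/(4k),1]$, every $P_i+t(e_x-P_i)$ is a probability vector. By multilinearity, $\partial_{\{i\}}f$ is the difference between the values of $f$ at $p_i=e_x$ and $p_i=e_y$. Lemma 2(i) therefore gives

$$|H(t)|\le2B\qquad\text{for }-1/(4k)\le t\le1.\tag{2}$$

*Complex arguments.* Move the users in $S$ by an additional $\zeta(e_x-e_y)$. Lemma 2(ii) bounds $|f|$ by $\exp(16A^2(|z|+|\zeta|)^2)$. Cauchy's estimate on $|\zeta|=1/A$, together with $\ell\ge1$, gives

$$|H(z)|\le Ae^{64\ell}\qquad\text{for }|z|\le\sqrt\ell/A.\tag{3}$$

*Combining the bounds.* Let $L=\sqrt\ell/(2A)$. Since $A,B\ge1$, we have $\ell\le\log(e+A)\le4A^2$, so $L\le1$. Let $q$ be the Taylor polynomial of $H$ at zero of degree $d=\lceil100\ell\rceil$. By (3), on $[-L,L]$,

$$|H-q|\le Ae^{64\ell}2^{-d}\le Ae^{-\ell}\le B.$$

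With $r=\min\{L,1/(4k)\}$, inequality (2) now gives $|q|\le3B$ on $[-r,L]$. Since $H'(0)=q'(0)$, (F2) yields

$$|H'(0)|\lesssim B\min\Big\{\frac{\ell^2}L,\ \frac\ell L+\ell\sqrt{\frac kL}\Big\}\asymp B\,W(A,B).\qquad∎$$

### Proof of Lemma 4

Let $k'=\lfloor k/2\rfloor$ and $\delta=\beta/(2k')\le3\beta/(2k)$. For $z\in[-1,1]^{k'}$, put

$$P_z=U+\delta\sum_jz_j(e_{2j}-e_{2j-1}).$$

All entries of $P_z$ are at least $1/(4k)$. For uniformly random signs $z$, we have $\|P_z-U\|_1=\beta$, so correctness gives

$$\mathbb Ef(P_z,\dots,P_z)-f(U,\dots,U)\ge1/3.$$

Replace $P_z$ by $U$ for the users outside $S$. By Lemma 2(i), this changes $f$ by at most $\beta B(\mathcal N\setminus S)$. Next set $z_1,\dots,z_{k'}$ to zero one at a time. At each step, the first-order Taylor term averages to zero over the sign, and the remainder is at most $\delta^2\Gamma(S)/2$. Finally, $k'\delta^2/2\le\beta^2/k$. ∎

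### Proof of Lemma 5

*Parameters.* Set

$$g=\frac D\Lambda,\qquad r=\frac2k+\frac1{\Lambda D},\qquad\tau_0=\sqrt{r(r+2g)},\qquad\omega=\frac{\Lambda(r+g)}{\tau_0}.$$

Then $\omega\ge\Lambda$, and $\omega^2$ lies between $\frac12\Lambda^2(1+g/r)$ and $\Lambda^2(1+g/r)$. The stated bounds on $\omega$ follow from $g/r\le D^2$ and $1/r\ge\frac13\min\{k,\Lambda D\}$.

We also have $\Lambda^2\tau_0^2\ge2\Lambda^2rg\ge2$ and $\omega r\ge\Lambda\tau_0/2\ge1/2$. Hence

$$\Lambda\tau_0\ge1,\qquad r\ge\frac1k+\frac1{4\omega}.\tag{4}$$

*Construction.* With $\operatorname{sinc}y=(\sin y)/y$, let

$$Q(\tau)=\operatorname{sinc}^2\big(\Lambda(\tau-\tau_0)\big)+\operatorname{sinc}^2\big(\Lambda(\tau+\tau_0)\big).$$

This function is even and entire, with real Taylor coefficients. Substituting $\tau^2=(u+r+g)^2-g^2$ therefore gives an entire function of $u$ that is real on $\mathbb R$. Define $h$ by

$$h(0)=h'(0)=0,\qquad h''(u)=\omega^2Q(\tau)^2 .$$

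In particular, $h''\ge0$ on $\mathbb R$. Since $|\operatorname{sinc}y|\le e^{|\operatorname{Im}y|}$,

$$|h''(u)|\le4\omega^2e^{4\Lambda|\operatorname{Im}\tau|}.$$

As $|\tau|\le|u|+r+2g$, both $h''$ and $h'$ have exponential type at most $4\Lambda$. For real $u$ we have $|\operatorname{Im}\tau|\le g$, so $h''\le4e^{4D}\omega^2$. This proves the upper bound in (a).

*The half-line $u\ge-r$.* Here $u=u(\tau)=\sqrt{\tau^2+g^2}-r-g$ with $\tau\ge0$. We have $u(\tau_0)=0$ and $u'(\tau_0)=\Lambda/\omega$. The function $u'(\tau)$ increases, and $u'(\tau)/\tau$ decreases. Write $y=\Lambda(\tau-\tau_0)$.

If $|y|\le1/2$, then $Q\ge0.9$. By (4) we also have $\tau\ge\tau_0/2$, so $u'(\tau)\ge\Lambda/(2\omega)$. These values of $\tau$ therefore cover $|u|\le1/(4\omega)$, and $h''\ge\omega^2/2$ on that interval. Integrating twice proves the lower bound in (a).

For all $\tau\ge0$ we have $Q\le2\min\{1,y^{-2}\}$ and, by (4),

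$$u'(\tau)\le\frac\Lambda\omega\max\{1,\tau/\tau_0\}\le\frac\Lambda\omega(1+|y|).$$

Thus

$$\int_{-r}^\infty h''(u)\,du\le4\omega\int_{\mathbb R}\min\{1,y^{-4}\}(1+|y|)\,dy\le19\omega .$$

Together with (4), this proves (b).

*The rest of the line.* The function $h''$ is symmetric about $-r-g$, so $(-\infty,-r-2g]$ contributes at most another $19\omega$ to its integral. The remaining interval contributes at most $8g\omega^2e^{4D}\le16D^2e^{4D}\omega$. This proves (c). ∎

### Proof of Theorem 1(ii)

We first analyze one run of Algorithm 1, assuming that $\mathcal I=\mathcal I(A,B)$ exceeds a large constant.

If $A/B<e^{800}$, decrease $b$ until $A/B=e^{800}$. This strengthens privacy. Since $W\ge A$, the new value of $\mathcal I$ is at least $e^{-800}$ times the square root of the old one. We may therefore assume that $D\ge1$. Then $D\asymp\ell$, and

$$\omega\gtrsim W(A,B),\qquad A\le\omega\le KA,\qquad m\ge A/B=K^{10},\qquad2mK\le M\le4mK.\tag{5}$$

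**Step 1: deconvolution.** Let $p$ be the empirical distribution of the data. Put

$$\Delta=p-U,\qquad\mu_j=\sum_{x:\eta(x)=j}\Delta_x,\qquad T=\frac1m\sum_jh(\mu_j).$$

Then $\tilde T=\frac1m\sum_j\tilde h(\mu_j+Z_j)$, where the $Z_j$ are independent of each other, of $p$, and of $\eta$. Each is a sum of $n$ independent Laplace variables of scale $\lambda=2/(an)$ and has variance $8/A^2$. These formulas define $T$ and $\tilde T$ for every $p\in\mathbb R^k$.

Let $V$ be Laplace with scale $\lambda$. If a smooth function $g$ and its first two derivatives grow at most polynomially, integration by parts gives $\mathbb E(g-\lambda^2g'')(u+V)=g(u)$. By Lemma 5(c) and (F3), every derivative of $h$ of positive order is bounded. Applying the identity $n$ times gives

$$\mathbb E\tilde h(u+Z_j)=h(u),\qquad\mathbb E\tilde h'(u+Z_j)=h'(u).\tag{6}$$

The same two results give $\|h'\|_\infty\le K\omega$ and

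$$\|\tilde h'\|_\infty\le(1+16\lambda^2\Lambda^2)^n\|h'\|_\infty\le e^{64D}\cdot54D^2e^{4D}\omega\le K\omega .$$

For every fixed $p$ and $\eta$, independence of the $Z_j$ and (5) now yield

$$\mathbb E(\tilde T-T)^2\le\frac M{m^2}\,K^2\omega^2\,\frac8{A^2}\le\frac{32K^5}m\le K^{-4}.\tag{7}$$

**Step 2: privacy.** The vector $e_{\eta(x)}$ has $\ell_1$ sensitivity at most two. Each message therefore has log-likelihood ratio at most $a$, and Lemma 1 gives the local guarantee.

For the central guarantee, let $G(p)=\mathbb E\Phi(\tilde T)$, averaged over the seed and the noise. Fix a probability vector $p$ and a category $x$, and let $J=\eta(x)$. Then

$$m\,\frac{\partial G}{\partial p_x}=\mathbb E\big[\Phi'(\tilde T)\,\tilde h'(\mu_J+Z_J)\big].$$

By (7), replacing $\Phi'(\tilde T)$ by $\Phi'(T)$ changes the right side by at most $3K^{-2}\cdot K\omega\le\omega$. After this replacement we can average over the noise using (6). Since $\Phi'$ vanishes above two,

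$$m\Big|\frac{\partial G}{\partial p_x}\Big|\le\omega+\mathbb E\big[\mathbf 1\{T\le2\}\,|h'(\mu_J)|\big].\tag{8}$$

Condition on the hash values of all categories other than $x$. Let $\mu_j^-$ be the bucket sums with $x$ left out, and call bucket $j$ *low* if $\mu_j^-<-1/(4\omega)$. By Lemma 5(a), $h\ge0$ everywhere and $h(\mu_j^-)\ge1/64$ in every low bucket. There are two cases.

- If more than $128m+1$ buckets are low, then $T>2$ wherever $x$ is placed. The conditional expectation in (8) is zero.
- Otherwise, $J$ is low with probability at most $129m/M\le65/K$, and in that event we use $|h'|\le K\omega$. If $J$ is not low, then $\Delta_x\ge-1/k$ gives $\mu_J\ge-1/k-1/(4\omega)$, so $|h'(\mu_J)|\le19\omega$ by Lemma 5(b).

Hence $|\partial G/\partial p_x|\le85\omega/m=B/8$ throughout the simplex. Changing one datum moves $p$ by $(e_x-e_y)/n$, so it changes $G$ by at most $b/4$. Both outputs have probability at least $1/4$, so their likelihood ratios are at most $1+b\le e^b$. Lemma 1 gives the central guarantee.

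**Step 3: the null hypothesis.** If $P=U$, then for every $\eta$ we have $\sum_j\mathbb E\mu_j^2\le1/n\le1/A^2$. Lemma 5(a) and (5) give

$$\mathbb ET\le\frac{K\omega^2}{mA^2}\le K^{-7}.$$

By (7), $\Pr(\tilde T>1)\le2K^{-2}$. The run therefore outputs $1$ with probability at most $0.251$.

**Step 4: the alternative.** Suppose $\|P-U\|_1\ge\beta$, and let $E=\{x:P(x)>1/k\}$. Then $\|\Delta\|_1\ge2(p(E)-U(E))$. The right side has mean at least $\beta$ and variance at most $1/n$. Since $n\beta^2\ge\mathcal I$, Chebyshev's inequality gives $\|\Delta\|_1\ge\beta/2$ with probability at least $1/2$.

Fix such a $\Delta$ and let $M'=\min\{M,k\}$. Group the buckets into pairs, so that $\eta(x)$ consists of a uniform pair $\pi(x)$ and an independent sign $\sigma_x$. Put

$$\Xi=\sum_j\Big|\sum_{\pi(x)=j}\sigma_x\Delta_x\Big|\le\|\mu\|_1,\qquad R=\sum_j\Big(\sum_{\pi(x)=j}\Delta_x^2\Big)^{1/2}.$$

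Given $\pi$, Khintchine's inequality gives $\mathbb E\Xi\ge R/\sqrt3$, and Minkowski's gives $\mathbb E\Xi^2\le R^2$. By the Paley–Zygmund inequality, $\Xi\ge R/\sqrt{12}$ with probability at least $1/12$.

Let $s_x=|\pi^{-1}(\pi(x))|$. By Cauchy–Schwarz, $R\ge\sum_x|\Delta_x|s_x^{-1/2}$. Also $\mathbb Es_x\le1+2k/M\le3k/M'$. With probability at least $1/2$, the average of $s_x$ with weights proportional to $|\Delta_x|$ is therefore at most $6k/M'$. In that event, Jensen's inequality gives $R\ge\|\Delta\|_1\sqrt{M'/(6k)}$. Altogether, with probability at least $1/48$,

$$\|\mu\|_1\ge\frac\beta{18}\sqrt{M'/k}.$$

At most $M'$ of the $\mu_j$ are nonzero. On this event, convexity of $\phi$ gives

$$T\ge\frac{M'}m\,\phi\Big(\frac{\omega\|\mu\|_1}{M'}\Big)\gtrsim\min\Big\{\frac{\omega^2\beta^2}{mk},\ \frac{\omega\beta}m\sqrt{\frac{M'}k}\Big\}.$$

The first entry equals $\beta^2B\omega/(680k)\gtrsim\mathcal I$. If $M'=k$, the second equals $\beta B/680\gtrsim\mathcal I$. Otherwise $M'=M\ge m$, and the second is at least the square root of the first. Thus $T\ge3$ once $\mathcal I$ is large enough. By (7), the run outputs $1$ with probability at least $\frac14+\frac12(\frac1{48}-K^{-2})\ge0.26$.

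**Step 5: amplification.** Split the users into a sufficiently large constant number of equal groups, discarding any remainder. This is possible because $n\ge A^2\ge\mathcal I$, and it changes $A$, $B$, and $\mathcal I$ by constant factors. Run the test independently on each group, and release $1$ if the average output exceeds $0.255$. Chebyshev's inequality gives correctness. Each user takes part in at most one run, so both guarantees are preserved. ∎

### Proof of Corollary 1

We first show that the third entry of $\mathcal I$ can be replaced by $\beta^2AB\ell^{3s/2}/k$.

For fixed $\beta$, this follows from $\min\{k,A\ell^{3/2}\}\le W\le A\ell^{3/2}$, after enlarging the constant in the condition $B\gtrsim1$.

For $\beta\le k^{-1/2}$, we always have $W\ge A\ell^{1/2}$. We need the reverse bound when $\mathcal I\gtrsim1$. It is immediate if $A\ge k\sqrt\ell$. Otherwise $W\le2k\ell$, so $\mathcal I\gtrsim1$ forces $B\ell\gtrsim\beta^{-2}\ge k$. Then $A/B\lesssim\ell^{3/2}$, which implies $\ell\lesssim1$ and $W\lesssim A$.

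Now substitute $A=a\sqrt n$ and $B=bn$. The first two entries of $\mathcal I$ give the first two terms. Put

$$t=\frac1n\Big(\frac k{\beta^2ab}\Big)^{2/3},\qquad Y=\Big(\frac{\beta^2a^4}{kb^2}\Big)^{1/3}.$$

The third condition reads $t\lesssim\ell^s$, where $\ell=\log(e+\sqrt t\,Y)$. Since $\ell\le\log(e+Y)+\log(1+\sqrt t)$, it implies $t\lesssim\log^s(e+Y)$.

Conversely, suppose $t\le\delta\log^s(e+Y)$ for a small constant $\delta$. If $t\le\delta$, then $t\le\delta\ell^s$. Otherwise, concavity gives $\ell\ge\sqrt\delta\log(e+Y)$, so $t\le\sqrt\delta\,\ell^s$. Finally, $\log(e+Y)\asymp\log(e+Y^3)$. ∎

### Proof of Proposition 1

Given the seed, the probability of rejection is $\Psi(\sum_iw_i\psi(x_i))$, where $\Psi$ is a $[0,1]$-valued function convolved with $N(0,\sigma^2I)$. By (1), $w_i/\sigma=(2\varepsilon_i^{(c)}/\alpha)^{1/2}$.

Differentiating the Gaussian density shows that the Hessian of $\Psi$ has operator norm at most $\sigma^{-2}\mathbb E(Z^2-1)_+\le\sigma^{-2}$, where $Z$ is standard normal. For $i\ne j$, the derivative $\partial_{\{i\}}\partial_{\{j\}}f$ is an average of second differences of $\Psi$ with steps of length at most $w_i$ and $w_j$. For $i=j$ it is zero. Hence

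$$\Gamma(\mathcal N)\le\frac2\alpha\Big(\sum_i\sqrt{\varepsilon_i^{(c)}}\Big)^2,$$

and Lemma 4 gives the lower bound.

For the converse we use random projections, as in Acharya et al. [2019]. Draw the $\psi(x)$ independently and uniformly from $\{\pm1/10\}^{25}$, and use equal weights and $\varepsilon=\infty$. Suppose $\|P-U\|_1\ge\beta$. By the Paley–Zygmund inequality, each coordinate of $\mathbb E_P\psi-\mathbb E_U\psi$ has modulus at least $\beta/(20\sqrt k)$ with probability at least $3/16$. Some coordinate does so with probability at least $0.99$.

The average message estimates $\mathbb E_P\psi$ with mean squared error at most $14\alpha/(n\varepsilon^{(l)})=14\beta^2/(Ck)$. Reject when its distance from $\mathbb E_U\psi$ exceeds $\beta/(40\sqrt k)$. This test is correct for large $C$. ∎

### Proof of Theorem 2

In this proof, constants may depend on $\alpha,\beta,\kappa$. Put $\nu=n^{1/(1+\kappa)}$.

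**Upper bounds.** Given budgets $A,B$ that do not depend on $n$, select the

$$n'=\big\lceil\nu(B/A)^{2\kappa/(1+\kappa)}\big\rceil$$

users with the lowest reports. Give them the levels $\varepsilon^{(l)}=\alpha A^2/n'$ and $\varepsilon^{(c)}=\alpha B^2/n'^2$. For large $n$, we have $n'<n$ and $\varepsilon^{(c)}\le\varepsilon^{(l)}\le1/\alpha$. Their total budgets are then exactly $A$ and $B$.

Let $\bar c$ be the lowest losing report, and pay each winner $\bar c\,\varepsilon^{(l)}+(1-\bar c)\varepsilon^{(c)}$. The other users send nothing and are paid nothing. A winner's utility is $(\bar c-c_i)(\varepsilon^{(l)}-\varepsilon^{(c)})$. Truthful reporting is therefore dominant and yields nonnegative utility.

The variable $\bar c^{\,\kappa}$ has the $\mathrm{Beta}(n'+1,n-n')$ distribution, whose moments give $\mathbb E\bar c\lesssim(n'/n)^{1/\kappa}$. The expected payment is thus at most a constant times

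$$A^2(n'/n)^{1/\kappa}+B^2/n'\asymp\nu^{-1}A^{2\kappa/(1+\kappa)}B^{2/(1+\kappa)}.$$

For a large constant $C$, Proposition 1 supplies a linear Gaussian protocol with $A=B=C\sqrt k$. Its payment is $O(k/\nu)$.

Next take $A=Ck/\log^{3/2}k$ and $B=C$. Then $\ell\asymp\log k$ and $W\gtrsim k$, so Theorem 1(ii) applies when $C$ is large. This gives the upper bound for $\kappa\le1$.

**Lower bounds.** Let

$$X=1+\nu\sum_i\big(c_i\varepsilon_i^{(l)}+(1-c_i)\varepsilon_i^{(c)}\big).$$

By individual rationality, the expected payment is at least $\mathbb E(X-1)/\nu$. Since $\varepsilon_i^{(c)}\le\varepsilon_i^{(l)}$,

$$\nu\sum_ic_i\varepsilon_i^{(l)}\le X,\qquad\nu\sum_i\varepsilon_i^{(c)}\le X.\tag{9}$$

For $j\ge0$, let $S_j=\{i:c_i>2^{-j}/\nu\}$. The sequence $2^{j\kappa}|\mathcal N\setminus S_j|$ is a nonnegative martingale with mean $\nu$. By the maximal inequality, with probability at least $1/2$,

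$$|\mathcal N\setminus S_j|\le2\nu\,2^{-j\kappa}\qquad\text{for all }j\ge0.\tag{10}$$

We bound $X$ from below on this event. The bounds will tend to infinity with $k$, so subtracting one is harmless.

Let $J$ be the least integer with $2^{J\kappa}\ge18X$. By Cauchy–Schwarz, (9), (10), and $b_i^2\le\varepsilon_i^{(c)}$, we have $B(\mathcal N\setminus S_J)\le1/3$. Lemma 4 then gives $\Gamma(S_J)\gtrsim k$.

With $G_j=S_j\setminus S_{j-1}$, decompose

$$\partial_{S_J}^2=\partial_{S_0}^2+\sum_{j=1}^J\partial_{G_j}\big(\partial_{S_j}+\partial_{S_{j-1}}\big).\tag{11}$$

By Lemma 3 and (9), the first term contributes $O(A(S_0)^2)=O(X)$. For the other terms, set

$$z_j=2^{-j}A(S_j)^2+2^{j\kappa}B(G_j)^2+2^{j\kappa}.$$

We claim that $\sum_{j=1}^Jz_j\lesssim X$. The first parts sum to at most $2\nu\sum_ic_ia_i^2\le2X$. By (10) and Cauchy–Schwarz, the second parts sum to $O(\nu\sum_ib_i^2)=O(X)$. The third parts sum to $O(X)$ by the choice of $J$.

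Apply Lemma 3 to the $j$th term of (11) with $A=(2^jz_j)^{1/2}$ and $B=(2^{-j\kappa}z_j)^{1/2}$. These numbers satisfy its hypotheses, and $\ell\lesssim j$. Using $W\le A\ell^{3/2}$, we obtain

$$k\lesssim X+\sum_{j=1}^Jz_j\,2^{j(1-\kappa)/2}j^{3/2}\lesssim X\max_{1\le j\le J}2^{j(1-\kappa)/2}j^{3/2}.$$

If $\kappa>1$, the maximum is bounded, so $X\gtrsim k$. If $\kappa\le1$, it is attained at $j=J$, so

$$k\lesssim X^{(1+\kappa)/(2\kappa)}\log^{3/2}(2X).$$

When $X\le k$, this gives $X\gtrsim(k^2/\log^3k)^{\kappa/(1+\kappa)}$. When $X>k$, the same bound is immediate. This proves the lower bounds on $\mathrm{OPT}$.

For a linear Gaussian protocol, (1) gives $\sum_i\varepsilon_i^{(c)}/\varepsilon_i^{(l)}\le1$, where the sum is over participants. Apply Cauchy–Schwarz separately on $S_0$ and on its complement, and use (9) and (10):

$$\sum_i\sqrt{\varepsilon_i^{(c)}}\le\Big(\sum_{i\in S_0}\varepsilon_i^{(l)}\Big)^{1/2}+\Big(2\nu\sum_i\varepsilon_i^{(c)}\Big)^{1/2}\le(1+\sqrt2)\sqrt X .$$

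Proposition 1 now gives $X\gtrsim k$ for every $\kappa>0$. This proves the lower bound on $\mathrm{OPT}_{\rm lin}$. ∎
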